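# Growth Functions and Worst-Case Minimax Risk in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cumulative relative entropy risk of predicting one of finitely many labels, when the true conditional distribution lies in a given model class and the marginal distribution of the instances is known but least favorable. We define a growth function for an arbitrary model class. Its logarithm determines the minimax risk at every sample size, up to additive and multiplicative constants that depend only on the number of labels. If a constant factor in the sample size is also allowed, the multiplicative constants become $1-\delta$ and $2+\delta$, and both 1 and 2 are best possible. As a consequence, for the worst-case marginal, the logarithmic gap in the classical Hellinger entropy bounds can be removed at the price of a factor $2+\delta$ on the entropy, where 2 is again optimal. The polynomial exponent of the growth function is the exact constant in front of $\log n$, in the sense of upper limits. This extends the Assouad density theorem of Haussler and Opper from noisy two-class problems to all model classes with finitely many labels.

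## 1 Introduction

A classifier that reports probabilities can be judged by how much more logarithmic loss it suffers than the true conditional distribution would. Suppose the truth belongs to a model class $\Theta$. We would like to read off the smallest achievable excess loss over $n$ examples from a simple description of $\Theta$. Since the distribution of the instances is rarely under the designer's control, it is natural to take the worst case over this distribution. We write $R_n^*$ for the resulting cumulative minimax risk.

Haussler and Opper [13] gave two descriptions. The first uses Hellinger metric entropy. It applies to every class, but its upper and lower bounds are separated by a logarithmic factor. The second is combinatorial, and applies when $\Theta$ consists of two-valued functions observed through noise of a fixed rate. There the risk is at most the logarithm of the Vapnik-Chervonenkis growth function, and the best constant in front of $\log n$ is the Assouad density. Haussler and Opper asked for tighter lower bounds, and for an extension of this worst-case analysis to arbitrary model classes.

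We answer both questions for $R_n^*$. Say that a sample *resolves* two models if some instance is repeated in it at least $1/h^2$ times, where $h$ is the Hellinger distance between their predictions at that instance. Let $\Pi_\Theta(n)$ be the largest number of models that one sample of size $n$ resolves pairwise. We prove that

$$(1-\delta)\log\Pi_\Theta(\lfloor n/A\rfloor)-\log 2\;\le\;R_n^*\;\le\;(2+\delta)\log\Pi_\Theta(An)+3,$$

where $A$ depends only on $\delta$ and on the number of labels. The class may depend on $n$, its entropy may grow irregularly, and its probabilities may vanish. The factor 2 cannot be lowered, but it becomes 1 if $An$ is replaced by a sample size of order $n\log^2 n$.

Section 2 fixes notation, and section 3 defines the growth function and states the main theorem. Sections 4 and 5 prove the lower and upper bounds. Section 6 removes the logarithm from the Hellinger entropy bound and shows that the factor 2 is necessary. Section 7 treats the Assouad density, noisy two-class learning, and exact nonparametric rates when the marginal is unknown. Section 8 lists what remains open.

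Entropy bounds for relative entropy risk were developed in [14, 22]. Yang and Barron [22] obtain exact rates when relative entropy is comparable to a squared metric and the entropy grows regularly. Bilodeau, Foster and Roy [8] treat conditional densities with an unknown marginal and no lower bound on the densities. Their bounds match up to logarithmic factors. Related bounds for individual sequences appear in [15]. Wu and Szpankowski [21] recently obtained regret $O(d\log n)$ with an unknown marginal, for two-level models built from a class of VC dimension $d$.

On the combinatorial side, the link between growth functions and entropy for two-valued classes is due to Assouad and Dudley [6, 10]. For real-valued classes the usual tool is the fat-shattering dimension [2]; see [1, 3] for recent covering bounds. It determines the uniform entropy up to a logarithmic factor [19], and up to constants under a regularity condition [20]. That factor is unavoidable in general. For example, a class with two functions and the class of thresholds both have VC dimension one, but only the first has bounded risk.

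Our proofs borrow several devices. Ball growing is used as in metric Ramsey theory [7]. The random center in section 5 is the exponential mechanism [18]. Recording only surprising answers is in the spirit of the container method [17], and hiding them in a random set is in the spirit of [5]. The example in section 6 was suggested by the unions of random cubes that appear in the study of hypergraph traces [4].

## 2 Minimax risk and metric entropy

### 2.1 General setting

Let $X$ be a measurable instance space and $Y$ a set of $K$ labels, $2\le K<\infty$. A model class $\Theta$ is a nonempty set of conditional distributions $P(y|x,\theta)$, measurable in $x$. Examples $(X_t,Y_t)$ are independent, with $X_t\sim\phi$ and $Y_t\sim P(\cdot|X_t,\theta)$ for some $\theta\in\Theta$. Logarithms are natural. The cumulative minimax risk and its worst-case value are

$$R_n(\Theta,\phi)=\inf_{\hat P}\sup_{\theta\in\Theta}\,E\sum_{t=1}^n\log\frac{P(Y_t|X_t,\theta)}{\hat P(Y_t|X^t,Y^{t-1})},\qquad R_n^*=\sup_\phi R_n(\Theta,\phi).$$

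The method $\hat P$ may depend on $\phi$. The sequence $R_n^*$ is nondecreasing and at most $n\log K$. It is also subadditive, since a method can be restarted.

We write $H$ for Shannon entropy and $I$ for mutual information. The minimax theorem for relative entropy [11, 16] says that $\inf_Q\sup_P D_{KL}(P\|Q)$, over any family of distributions $P$, equals the supremum of the mutual information over finitely supported priors. When this value is finite, there is a unique optimal $Q$. Together with the reduction to density estimation in [13], this gives

$$R_n(\Theta,\phi)=\sup_\pi I(\theta;Y^n|X^n)\le C_n. \tag{1}$$

Here $C_n$ is the supremum of $I(\theta;Y^n)$ over all fixed samples $x^n$ and all finitely supported priors $\pi$.

### 2.2 Hellinger distance

Put

$$h_x^2(\theta,\theta')=\sum_y\Big(\sqrt{P(y|x,\theta)}-\sqrt{P(y|x,\theta')}\Big)^2\le 2,\qquad D_\phi^2=\int h_x^2\,d\phi(x).$$

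A set is $\epsilon$-separated if its pairwise distances exceed $\epsilon$. The *uniform Hellinger entropy* $\mathcal H(\epsilon)$ is the supremum of $\log|F|$ over all marginals $\phi$ and all finite $F\subseteq\Theta$ that are $\epsilon$-separated in $D_\phi$. Taking the supremum over $\phi$ in the bounds of Haussler and Opper ([13], proof of Theorem 7) gives

$$\min\{\mathcal H(\epsilon),n\epsilon^2/8\}-\log2\;\le\;R_n^*\;\le\;\mathcal H(\epsilon)+c_Kn\epsilon^2\log n+c_K. \tag{2}$$

We use only the lower bound. It also holds for each fixed $\phi$, with the packing entropy of $D_\phi$ in place of $\mathcal H$.

## 3 The growth function of a model class

**Definition 1.** Let $n_x$ be the number of times that $x$ occurs in a sample $x^n$. The sample *resolves* $\theta$ and $\theta'$ at $x$ if $n_xh_x^2(\theta,\theta')\ge1$. The *growth function* $\Pi_\Theta(n)$ is the largest size of a set $F\subseteq\Theta$ for which one sample of size $n$ resolves every pair in $F$ at some instance. We put $\Pi_\Theta(0)=1$ and $G(n)=\log\Pi_\Theta(n)$.

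The growth function is nondecreasing, and it is finite because the probability simplex is compact. For a class of deterministic two-valued functions it is the usual growth function.

**Theorem 2.** *For every $K$ and $0<\delta<1$ there is an integer $A$ such that the following hold for every model class with $K$ labels and every $n\ge1$.*

1. $R_n^*\ge(1-\delta)\,G(\lfloor n/A\rfloor)-\log2$.
2. $R_n^*\le C_n\le(2+\delta)\,G(An)+3$.
3. $R_n^*\le C_n\le(1+\delta)\,G(An\lceil\log 2n\rceil^2)+2$.

*In particular, the ratio of $1+R_n^*$ to $1+G(n)$ lies between two positive constants that depend only on $K$.*

The last statement follows from parts 1 and 2 with $\delta=1/2$. By subadditivity, $G(n)\le2R^*_{An}+2\le2AR_n^*+2$. For $n\ge A$ we have $R_n^*\le2AR^*_{\lfloor n/A\rfloor}\le6A(G(n)+1)$, and for $n<A$ we have $R_n^*\le A\log K$.

## 4 Lower bounds

Resolved models may differ at only one instance, and then $n$ noisy labels may say little about which of them is true. The next theorem shows that most of the logarithmic size of a resolved family survives when we insist on large Hellinger distances.

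**Theorem 3.** *For every $K$ and $0<\delta<1$ there is an integer $A_0$ such that, for every model class with $K$ labels and every $n$ with $G(n)>0$,*

$$\mathcal H\Big(\sqrt{G(n)/(A_0n)}\Big)\ge(1-\delta)\,G(n).$$

*Proof.* Let $g=G(n)$. Fix a sample and a pairwise resolved set $F_0$ of size $e^g$. Put $v_x(\theta)=\sqrt{n_xP(\cdot|x,\theta)}\in\mathbb R^K$. Two models are resolved at $x$ exactly when their vectors $v_x$ are at distance at least 1. The cost of a set $S$ of instances is $n(S)=\sum_{x\in S}n_x$.

Choose $\eta\le\delta/(302K)$ with $1/\eta$ an integer, and put $t_j=2^j/\eta$ and $\rho_j=g/t_j$. At the start of stage $j=0,1,\ldots$ we have a set $F_j$, partitioned into groups, and a set $S_j$ of instances, such that

- $n(S_j)\le16^{-j}n$, and
- any two members of one group are resolved at an instance of $S_j$.

Initially $F_0$ is a single group and $S_0$ consists of all instances in the sample. Stage $j$ uses the distance $d_j$ given by $d_j^2(\theta,\theta')=\sum_{x\in S_j}\|v_x(\theta)-v_x(\theta')\|^2$. It has two steps.

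*Forming clusters.* Within a group, pick a remaining model as a center. For $0\le l\le t_j$, let $B_l$ be the set of remaining members of the group within distance $l\sqrt{\rho_j}/t_j$ of the center. Since $|B_{t_j}|/|B_0|\le e^g$, some $l<t_j$ satisfies $|B_{l+1}|\le e^{\rho_j}|B_l|$. Make $B_l$ a cluster, discard $B_{l+1}\setminus B_l$, and repeat outside $B_{l+1}$.

At least a fraction $e^{-\rho_j}$ of $F_j$ is kept. Every kept model is within $\sqrt{\rho_j}$ of its center. Models in different clusters of the same group satisfy

$$d_j^2>\rho_j/t_j^2=g/t_j^3. \tag{3}$$

If $\rho_j<1/4$, every cluster has diameter less than 1 and is therefore a singleton. In that case we stop.

*Shrinking the set of instances.* Otherwise put $\tau=16^{-j-1}n/(8\rho_j)$. Call $x\in S_j$ heavy if $n_x>\tau$. Group the other instances of $S_j$ into blocks of cost at most $2\tau$, all but at most one of which have cost at least $\tau$. The total number $m$ of heavy instances and blocks is at most $128\rho_j+1\le132\rho_j$.

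For a kept model $\theta$ with center $\theta_0$, put $w_x=v_x(\theta)-v_x(\theta_0)$. The *type* of $\theta$ records two things:

- the set of blocks that contain an $x$ with $\|w_x\|\ge1/2$, of which there are at most $4\rho_j$;
- the vectors $w_x$ at the heavy instances, with each coordinate rounded toward zero to a multiple of $1/(2\sqrt K)$.

After scaling, the second item is an integer vector of dimension at most $Km$ and squared norm at most $4K\rho_j$. Since $\sum_{i\in\mathbb Z}e^{-i^2}<2$, the number of types is at most

$$2^m\,e^{4K\rho_j}\,2^{Km}\le e^{150K\rho_j}.$$

Let $F_{j+1}$ consist of the models of the most common type, grouped by cluster. Let $S_{j+1}$ be the union of the blocks listed in that type. Then $n(S_{j+1})\le8\rho_j\tau=16^{-j-1}n$.

Two members of a new group are not resolved at a heavy instance, because their vectors $w_x$ are at distance less than $1/2$ from the same rounded vector. They are not resolved in an unlisted block, because there both have $\|w_x\|<1/2$. Hence they are resolved in $S_{j+1}$, and the next stage can begin.

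Over all stages, the logarithm of the number of models falls by at most $\sum_j151K\rho_j\le302K\eta g\le\delta g$. Give instance $x$ the weight $n_x\sum_{j:x\in S_j}t_j^3$. The total weight is at most $\sum_jt_j^316^{-j}n\le2\eta^{-3}n$. Any two surviving models were placed in different clusters of one group at some stage. By (3), their weighted sum of $h_x^2$ exceeds $g$. Normalizing the weights gives a marginal with $D_\phi^2>g/(A_0n)$, where $A_0=2\eta^{-3}$. ∎

For part 1 of Theorem 2, take $A\ge8A_0$ and $m=\lfloor n/A\rfloor$. We may assume $G(m)>0$. Now apply Theorem 3 and (2) with $\epsilon^2=G(m)/(A_0m)$.

## 5 Upper bounds

Two models can be statistically distinguishable through many small differences without being resolved anywhere. To detect a difference of size $h$ we must repeat an instance about $h^{-2}$ times, and doing this at every scale costs logarithmic factors. We therefore describe the true model in two rounds. The first round finds the scales that matter at each instance, and the second examines only those scales. Each round costs about $G(An)$ nats.

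Throughout this section, fix a sample $x^n$ with empirical distribution $\mu$, and let $\theta$ have a finitely supported prior $\pi$. Fix a positive integer $N$ and $0<\eta\le\min\{1/100,1/\log K\}$. Put

$$r=\lfloor G(N)\rfloor+1,\qquad\epsilon^2=\frac{\eta r}{n},\qquad\kappa=\frac{12n}{\eta N},\qquad z_x=\frac{h_x}{\epsilon}.$$

If $\epsilon>1$, then $I(\theta;Y^n)\le n\log K<r$, which is stronger than what we need. So assume $\epsilon\le1$.

All auxiliary random variables below take finitely many values and are independent of $Y^n$ given $\theta$. A *replica given $Z$* is a model $\theta'$ drawn from the conditional law of $\theta$ given $Z$, conditionally independently of everything else.

### 5.1 Probes

A *probe* is a pair $(x,u)$ with $u>0$, and its cost is $u^{-2}$. Two models *agree* on it if $z_x\le u$. Probes with $u\epsilon\ge\sqrt2$ impose no condition and are always dropped.

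**Lemma 4.** *Let $U$ be a finite list of probes, each with $u^2\ge\kappa$. Then $\Theta$ has a partition into at most $\exp(r+\kappa\,\mathrm{cost}(U))$ cells such that models in one cell agree on every probe of $U$.*

*Proof.* Represent $(x,u)$ by $\lceil4/(u\epsilon)^2\rceil\le6/(u\epsilon)^2\le N/2$ copies of $x$. Pack these batches greedily into samples of size at most $N$. Every sample but the last has size greater than $N/2$. Hence there are at most $1+12\,\mathrm{cost}(U)/(N\epsilon^2)=1+\kappa\,\mathrm{cost}(U)/r$ samples.

For each sample, take a maximal pairwise resolved family. It has at most $e^r$ members. Assign every model to a member from which it is unresolved. The model and that member then have $z_x<u/2$ for every probe represented in the sample. Intersect the resulting partitions. ∎

We fix one such partition for each $U$. To *sample probes with rates* $\lambda_e$ means to include each probe $e$ of a finite list independently, with probability $1-e^{-\lambda_e}\le\lambda_e$.

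**Lemma 5.** *Let $U$ be sampled with rates $\lambda_e$, independently of $\theta$. Let $Z$ determine $U$, and let $\theta'$ be a replica given $Z$. If $\theta$ and $\theta'$ agree on $U$ almost surely, then*

$$E\sum_e\lambda_e\mathbf 1\{\theta,\theta'\text{ disagree on }e\}\le I(\theta;Z).$$

*Proof.* Fix the values of $\theta$ and $\theta'$, and let $\Lambda$ be the sum inside the expectation. The conditional law of $U$ is concentrated on an event of unconditional probability $e^{-\Lambda}$. Its relative entropy from the unconditional law is therefore at least $\Lambda$. Hence

$$E\Lambda\le I(\theta,\theta';U)=I(\theta';U|\theta)\le I(\theta';Z,\theta)=I(\theta';Z)=I(\theta;Z).\qquad∎$$

The next lemma is a form of the usual comparison between relative entropy and Hellinger distance (compare [8, 22]). We keep the dependence of the likelihood ratio on $z_x$. Let

$$\psi(z)=\sum_{k\ge1}k4^k\mathbf 1\{z>2^{k+1}\}.$$

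**Lemma 6.** *Let $P$ and $Q$ be distributions on $Y$ at Hellinger distance $z\epsilon$, and let $\tilde Q=(Q+\epsilon^2/K)/(1+\epsilon^2)$. For an absolute constant $c$,*

$$D_{KL}(P\|\tilde Q)\le c\,\epsilon^2(1+\psi(z))\log K.$$

*Proof.* We have $\sqrt{P(y)}\le\sqrt{Q(y)}+z\epsilon$. The Cauchy-Schwarz inequality then gives $P(y)\le(Q(y)+\epsilon^2/K)(1+Kz^2)$, so $P/\tilde Q\le2(1+Kz^2)$. The squared Hellinger distance from $Q$ to $\tilde Q$ is at most $2-2(1+\epsilon^2)^{-1/2}\le\epsilon^2$.

From $\log\sqrt v\le\sqrt v-1$ one obtains $v\log v-v+1\le(3+\log^+v)(\sqrt v-1)^2$. Apply this with $v=P/\tilde Q$ and average over $\tilde Q$. The result is

$$D_{KL}(P\|\tilde Q)\le\epsilon^2(1+z)^2\big(3+\log(2+2Kz^2)\big).$$

This proves the claim for $z\le4$. For $2^{k+1}<z\le2^{k+2}$ with $k\ge1$, compare the right side with the term $k4^k$ of $\psi$. ∎

### 5.2 Envelopes

**Definition 7.** An *envelope* is a random variable $W$ that determines a model $\theta_0$ and integers $k(x)\ge1$ such that

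$$E\int\sum_{k>k(x)}k4^k\mathbf 1\{z_x(\theta,\theta_0)>2^k\}\,d\mu(x)\le2. \tag{4}$$

Its *width* is $E\int k(x)^2d\mu(x)$.

**Lemma 8.** *If $W$ is an envelope of width at most $\eta/\kappa$, then*

$$I(\theta;Y^n)\le I(\theta;W)+(1+\eta+7c\eta\log K)\,r.$$

*Proof.* Given $W$, sample a set $U$ from the probes $(x,2^{k+1})$, $1\le k\le k(x)$, with rates $r\mu(x)k4^k$. Its expected cost is at most $r$ times the width. The hypothesis forces $\kappa\le\eta$, so Lemma 4 applies. Let $Z$ consist of $W$, $U$ and the cell of $\theta$. Then $I(\theta;Z|W)\le(1+\eta)r$.

Let $\theta'$ be a replica given $Z$, and consider $E\int\psi(z_x(\theta,\theta'))\,d\mu$. By Lemma 5, applied conditionally on $W$, the terms with $k\le k(x)$ contribute at most 2. If $z_x(\theta,\theta')>2^{k+1}$, then one of the two models is farther than $2^k$ from $\theta_0$ at $x$. The pairs $(\theta,W)$ and $(\theta',W)$ have the same law, so by (4) the remaining terms contribute at most 4.

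Given $Z$ and $\theta'$, predict the labels with the smoothed version of $P(\cdot|x,\theta')$. Lemma 6 gives

$$I(\theta;Y^n|Z)\le7cn\epsilon^2\log K=7c\eta r\log K.$$

Finally, $I(\theta;Y^n)\le I(\theta;W)+I(\theta;Z|W)+I(\theta;Y^n|Z)$. ∎

### 5.3 An envelope of bounded width

**Lemma 9.** *There is a constant $b=b(\eta)$ such that, if $\kappa\le\eta/b$, there is an envelope $W$ of width at most $b$ with $I(\theta;W)\le(1+20\eta)r$.*

*Proof.* We take $b$ large enough for each of the finitely many estimates below. In particular $\kappa\le\eta^4$, so that Lemma 4 applies to all probes used. Put $p=2-\eta$ and $\Phi=\int z_x^p\,d\mu$.

*Step 1: a random center.* Sample a set $U_0$ from the probes $(x,\eta^22^k)$, $k\ge0$, with rates $4r\mu(x)2^{pk}$. Since $p<2$, its expected cost is at most $br/2$. For every $s\ge0$ we have $4\sum_{k\ge0}2^{pk}\mathbf 1\{s>2^k\}\ge s^p-1$. Thus, whenever Lemma 5 applies to $U_0$ and a variable $Z$, the replica satisfies

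$$E\,\Phi(\theta,\theta')\le\eta^2\big(1+I(\theta;Z)/r\big). \tag{5}$$

First let $Z$ consist of $U_0$ and the cell of $\theta$. Then $I(\theta;\theta')\le I(\theta;Z)\le2r$ and $E\Phi(\theta,\theta')\le1$. Now draw a center $\theta_0$ from the kernel

$$q(\theta_0|\theta)\propto\pi(\theta_0)\,e^{-r\Phi(\theta,\theta_0)}.$$

For each $\theta$, this distribution minimizes $D_{KL}(\nu\|\pi)+rE_\nu\Phi(\theta,\cdot)$ over $\nu$. Comparing it with the conditional law of $\theta'$ gives $E\Phi(\theta,\theta_0)\le3$. In particular,

$$E\,\mu\{x:z_x(\theta,\theta_0)>u\}\le3u^{-p}. \tag{6}$$

*Step 2: recording unlikely deviations.* Choose an integer $k_0\ge1/\eta$, depending only on $\eta$, with $12\sum_{k\ge k_0}2^{-\eta k}\le\eta$. Choose $L\ge k_0$ with $2^L\ge\sqrt2/\epsilon$, and put $T=\sum_{k=k_0}^L4^k$.

Let $\xi$ be a list of $rT$ independent pairs $(a_j,k_j)$, independent of $(\theta,\theta_0)$. Each pair equals $(x,k)$ with probability $\mu(x)4^k/T$, for $k_0\le k\le L$. Define bits $B_j$ recursively. Let $W_j=(\theta_0,(a_i,k_i,B_i)_{i<j})$, and call $(x,k)$ *unlikely at time $j$* if

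$$\Pr\big(z_x(\theta,\theta_0)>2^k\mid W_j\big)\le2^{-k}.$$

Set $B_j=1$ exactly when $(a_j,k_j)$ is unlikely at time $j$ and $z_{a_j}(\theta,\theta_0)>2^{k_j}$. Put

$$S=\{j:B_j=1\},\qquad\ell=E\sum_{j\in S}k_j,\qquad J=I(\theta;\theta_0,\xi,S).$$

The set $S$ is a function of $(\theta,\theta_0,\xi)$. The pairs drawn from time $j$ on are independent of $(\theta,W_j)$. So, given $\theta_0$, $\xi$ and the earlier bits, $B_j=1$ has probability at most $2^{-k_j}$. The chain rule gives

$$J\ge H(S|\theta_0,\xi)\ge\ell\log2. \tag{7}$$

*Step 3: bounding the information in the record.* Given $\xi$, let $V_0$ contain each $j$ independently with probability $2^{-2\eta k_j}$, and put $V=V_0\cup S$. Apply Lemma 4 to a fresh copy of $U_0$ together with the probes $(a_j,2^{k_j-1})$, $j\in V$. Let $Z$ now consist of $\xi$, $U_0$, $V$ and the cell of $\theta$. By the chain rule,

$$J\le I(\theta,\theta_0;Z)+\big[H(\theta_0|Z)-H(\theta_0|\theta)\big]+H(S|\theta_0,Z). \tag{8}$$

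We bound the three terms in turn.

Given $(\theta,\theta_0,\xi)$, the set $V$ has the law of $V_0$ conditioned to contain $S$. Its relative entropy from the law of $V_0$ is $2\eta\log2\sum_{j\in S}k_j$. The expected cost of all the probes is at most $br/2+4r\sum_k2^{-2\eta k}+\ell\le br+\ell$. Since $(\xi,U_0)$ is independent of $(\theta,\theta_0)$, Lemma 4 gives

$$I(\theta,\theta_0;Z)\le(1+\eta)r+3\eta\ell. \tag{9}$$

Next let $\theta'$ be a replica given $Z$. Then $H(\theta_0|Z)\le-E\log q(\theta_0|\theta')$. Since $\theta$ and $\theta'$ have the same law, the logarithms of the normalizing constants of $q$ cancel in expectation. Thus

$$H(\theta_0|Z)-H(\theta_0|\theta)\le rE\big[\Phi(\theta',\theta_0)-\Phi(\theta,\theta_0)\big].$$

By convexity, $(s+t)^p\le(1+\eta)s^p+(2/\eta)t^p$ for $s,t\ge0$. Combining this with the triangle inequality, the bound $E\Phi(\theta,\theta_0)\le3$ and (5), we get

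$$H(\theta_0|Z)-H(\theta_0|\theta)\le5\eta r+2\eta I(\theta;Z). \tag{10}$$

For the last term, let $V^*$ be the set of $j\in V$ such that some model in the cell of $\theta$ has $z_{a_j}(\cdot,\theta_0)>2^{k_j}$. This set is determined by $(\theta_0,Z)$ and contains $S$. Every $j\in V^*\setminus S$ lies in $V_0$ and has $z_{a_j}(\theta,\theta_0)>2^{k_j-1}$. By (6),

$$H(S|\theta_0,Z)\le E|V^*|\le\frac{\ell}{k_0}+\sum_{k\ge k_0}r4^k\,2^{-2\eta k}\cdot3\cdot2^{-p(k-1)}\le\eta\ell+\eta r. \tag{11}$$

Substituting (9), (10) and (11) into (8) gives $J\le(1+10\eta)r+5\eta\ell$. Since $\eta\le1/100$, this and (7) imply

$$J\le(1+20\eta)r,\qquad\ell\le2r.$$

*Step 4: choosing a time.* The average over $j$ of

$$E\int\sum_{k=k_0}^Lk4^k\,\mathbf 1\{(x,k)\text{ is unlikely at time }j,\ z_x(\theta,\theta_0)>2^k\}\,d\mu(x)$$

equals $\ell/r\le2$. Fix a time $j$ at which this quantity is at most 2, and take $W=W_j$. Then $I(\theta;W)\le J$.

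Let $k(x)$ be the largest $k\in[k_0,L]$ for which $(x,k)$ is not unlikely at time $j$, or $k_0$ if there is none. Since $z_x\le2^L$, condition (4) holds. For $k>k_0$, Markov's inequality and (6) give $E\mu\{x:k(x)=k\}\le3\cdot2^{k-pk}\le3\cdot2^{-k/2}$. The width is therefore bounded in terms of $\eta$ alone. ∎

We can now finish the proof of Theorem 2. Choose $\eta$ so that $21\eta+7c\eta\log K\le\delta$.

For part 2, take $N=An$, with $A$ so large that $\kappa\le\eta/b$. Lemmas 8 and 9 give $I(\theta;Y^n)\le(2+\delta)r$.

For part 3, use a constant $W$, any $\theta_0$, and $k(x)=\lceil\log_2(\sqrt2/\epsilon)\rceil$. The left side of (4) is then zero. Since $\epsilon^2\ge\eta/n$, the width is at most a constant depending on $\eta$ times $\lceil\log 2n\rceil^2$. For $N=An\lceil\log2n\rceil^2$ with $A$ large, Lemma 8 gives $I(\theta;Y^n)\le(1+\delta)r$.

In both cases $r\le G(N)+1$. Take the supremum over $x^n$ and $\pi$, and use (1). ∎

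## 6 Hellinger entropy without the logarithm

**Theorem 10.** *For every $K$ and $0<\delta<1$ there is an $A$ such that, for every model class with $K$ labels, every $n\ge1$ and every $\epsilon>0$,*

$$R_n^*\le C_n\le(2+\delta)\,\mathcal H(\epsilon)+An\epsilon^2+3.$$

*Proof.* If $G(m)>A_0m\epsilon^2$, Theorem 3 gives $\mathcal H(\epsilon)\ge(1-\delta)G(m)$. Hence for all $m$,

$$G(m)\le\mathcal H(\epsilon)/(1-\delta)+A_0m\epsilon^2. \tag{12}$$

Insert this in part 2 of Theorem 2, using a smaller $\delta$ in both. ∎

Together with (2), this shows that $1+R_n^*$ has the order of $1+\inf_\epsilon\{\mathcal H(\epsilon)+n\epsilon^2\}$, with constants depending only on $K$.

The supremum over marginals is essential. Consider the noiseless indicators of $n$ points under the uniform marginal. All their distances satisfy $nD_\phi^2\le4$. Yet $n$ examples identify the target with probability at least $1-1/e$, so the risk is at least $(1-1/e)\log n$. Under this marginal, then, the logarithm in (2) is needed. Theorem 10 says that the missing entropy always appears under some other marginal.

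Removing the logarithm has doubled the coefficient of the entropy. We now show that this cannot be avoided.

**Theorem 11.** *For every $0<\delta<1$ and $A\ge1$ there are a finite class with two labels, a sample size $n$ and an $\epsilon>0$ such that*

$$R_n^*>(2-\delta)\,\mathcal H(\epsilon)+An\epsilon^2+A.$$

*Consequently the constant 2 in part 2 of Theorem 2 is also best possible.*

*Proof.* We choose integers $B\ge3$, $M\ge2$ and $d$, in this order. Put

$$L=4BM^2,\qquad s=Ld,\qquad g=s\log M,\qquad n=BM^2d\,2^{L+1},$$

and let $X$ have $n^3$ points. There are $s$ *slots*, $d$ at each level $k=1,\ldots,L$, and each slot has $M$ *blocks*.

A random *layout* assigns each $x\in X$ independently to at most one block. Each block of level $k$ receives $x$ with probability $B2^k/n$. The probability that $x$ is assigned at all is at most $1/M$. Draw $e^g=M^s$ independent layouts.

A model consists of a layout and a choice of one block in each slot. It gives label 1 probability $2^{-k}$ on each chosen block of level $k$, and probability 0 elsewhere. There are $e^{2g}$ such choices.

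*The risk.* Use the uniform marginal and the uniform prior, and average over the construction as well. Let $d\to\infty$. The $n$ instances are distinct with probability $1-o(1)$. Given this, the examples are independent, and each is a positive example from a given slot with probability $B/n$.

With probability $1-o(1)$ there are at least $2s$ positive examples. An incorrect layout then assigns all of them to blocks with probability at most $M^{-2s}$. A union bound shows that the true layout is identified with probability $1-o(1)$. Given the layout, a positive example from a slot reveals its chosen block. A slot supplies none with probability at most $e^{-B}+o(1)$.

By Fano's inequality, the expected entropy of the model given the data is at most $(e^{-B}+o(1))g$. By Markov's inequality and (1), for large $d$ the construction satisfies

$$R_n^*\ge(2-4e^{-B})\,g \tag{13}$$

with probability at least $2/3$.

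*The entropy.* Every marginal is dominated by a measure $\nu$ of total mass at most 2 whose point masses are multiples of $n^{-3}$. There are at most $8^{n^3}$ such measures. Fix one. The *load* of a block of level $k$ is $n2^{-k}$ times its $\nu$-measure. Call the block heavy if its load exceeds $4B$.

Let $q_k$ be the probability that a block of level $k$ is heavy. Call $x$ large for level $k$ if $n2^{-k}\nu(x)>1/M$. Summed over $k$, the probability that a block of level $k$ receives a large point is at most

$$\sum_x\ \sum_{k:\,2^k<nM\nu(x)}\frac{B2^k}{n}\le4BM.$$

The other points contribute independent loads in $[0,1/M]$, with total mean at most $2B$. Their sum exceeds $4B$ with probability at most $\exp(2(e-1)BM-4BM)\le1/M$. Therefore $\sum_kq_k\le4BM+L/M$.

For a layout $w$, let $\Gamma_w$ be the product over slots of one plus the number of heavy blocks in the slot. The factors are increasing functions of the loads of disjoint sets of bins, in an experiment with independently placed balls. They are therefore negatively associated [9], and

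$$E\,\Gamma_w\le\prod_k(1+Mq_k)^d\le e^{2s}.$$

The $\Gamma_w$ are independent and at most $\gamma=(1+M)^s\le e^{g+s}$. Since $Ee^{\Gamma_w/\gamma}\le\exp(2E\Gamma_w/\gamma)$, we have

$$\sum_w\Gamma_w\le2e^{g+2s}+3n^3\gamma$$

except with probability at most $e^{-3n^3}$. With probability $1-o(1)$ this holds for all $\nu$ at once. Both $n$ and $s$ are proportional to $d$, so the right side is at most $e^{g+3s}$ for large $d$.

Suppose two models share a layout, and in each slot they choose either the same block or two blocks that are not heavy. On a block of level $k$ chosen by only one of them, $h_x^2\le2\cdot2^{-k}$. Hence $nD_\phi^2\le16Bs$ for every $\phi\le\nu$. With $n\epsilon^2=16Bs$, an $\epsilon$-separated set thus has at most $\sum_w\Gamma_w$ members, and

$$\mathcal H(\epsilon)\le g+3s. \tag{14}$$

For large $d$, some outcome of the construction satisfies both (13) and (14). Choose $B$ with $4e^{-B}<\delta/2$, then $M$ with $(6+16AB)/\log M<\delta/4$, and then $d$ so large that also $A<\delta g/4$. This proves the first statement. The second follows from it and (12). ∎

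## 7 Assouad density and rates

For an arbitrary model class, define the *Assouad density* by

$$dens(\Theta)=\limsup_{n\to\infty}\frac{\log\Pi_\Theta(n)}{\log n}\in[0,\infty].$$

**Theorem 12.** *For every model class with finitely many labels,*

$$\max_\phi\,\limsup_{n\to\infty}\frac{R_n(\Theta,\phi)}{\log n}=\limsup_{n\to\infty}\frac{R_n^*}{\log n}=dens(\Theta).$$

*Proof.* The first expression is at most the second. By part 3 of Theorem 2, the second is at most the third.

For the converse we mix marginals, as in Theorem 12 of [13]. Assume $dens(\Theta)>0$, and let $A_j$ be the constant of Theorem 3 for $\delta=2^{-j}$. Choose $n_j$ with $G(n_j)>0$ such that $G(n_j)/\log n_j\to dens(\Theta)$ and $\log(2^jA_j)=o(\log n_j)$. Let $\phi_j$ be the marginal constructed in Theorem 3, and put $\phi=\sum_{j\ge1}2^{-j}\phi_j$.

Since $D_\phi^2\ge2^{-j}D_{\phi_j}^2$, the lower bound in (2) at $m_j=8\cdot2^jA_jn_j$ gives

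$$R_{m_j}(\Theta,\phi)\ge(1-2^{-j})\,G(n_j)-\log2.$$

As $\log m_j\sim\log n_j$, this marginal attains $dens(\Theta)$. ∎

Now let $\Theta$ consist of a class $\mathcal F$ of two-valued functions, with labels flipped at a rate $0\le\lambda<1/2$. Where two functions differ, $h_x^2$ equals $c_\lambda=2(\sqrt{1-\lambda}-\sqrt\lambda)^2$, and elsewhere it is zero. Put $s_\lambda=\lceil1/c_\lambda\rceil$, which has the order of $(1-2\lambda)^{-2}$. Then

$$\Pi_\Theta(n)=\Pi_{\mathcal F}(\lfloor n/s_\lambda\rfloor).$$

So $dens(\Theta)$ is the usual Assouad density of $\mathcal F$. Theorem 2 also gives a converse, for the worst-case marginal, to the bound $R_n^*\le\log\Pi_{\mathcal F}(n)$ of Haussler and Barron [12].

**Corollary 13.** *For every $0<\delta<1$ there is an integer $A$, independent of $\mathcal F$, $\lambda$ and $n$, such that in noisy two-class learning*

$$R_n^*\ge(1-\delta)\log\Pi_{\mathcal F}\big(\lfloor n/(As_\lambda)\rfloor\big)-\log2.$$

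*Moreover, $1+R_n^*$ is within absolute constant factors of $1+\log\Pi_{\mathcal F}(\lfloor n/s_\lambda\rfloor)$.*

Because our upper bounds hold for $C_n$, they also help when the learner does not know the marginal. Let

$$\bar r_n=\inf_{\hat P}\sup_{\phi,\theta}E\,D_{KL}\big(P(\cdot|X_n,\theta)\,\|\,\hat P(\cdot|X^n,Y^{n-1})\big).$$

Call $\Theta$ *separable* if it has a countable subclass whose restriction to each finite set of instances is dense in that of $\Theta$. We use this condition only for measurability.

**Theorem 14.** *Let $\Theta$ be a separable class with finitely many labels. Suppose $\mathcal H(\epsilon)\asymp\epsilon^{-\alpha}$ as $\epsilon\to0$, where $0<\alpha<\infty$. Then*

$$R_n^*\asymp n^{\alpha/(2+\alpha)}\qquad\text{and}\qquad\bar r_n\asymp n^{-2/(2+\alpha)}.$$

*Proof.* Take $\epsilon=n^{-1/(2+\alpha)}$ in (2) and Theorem 10. This shows that both $R_n^*$ and $C_n$ have the order $n^{\alpha/(2+\alpha)}$.

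For each $x^n$, let $Q_{x^n}$ be the minimax distribution on $Y^n$. By uniqueness it commutes with permutations of the sample, and by separability it is measurable in $x^n$. Following the averaging device of [22], predict $Y_n$ with

$$\frac1n\sum_{t=0}^{n-1}Q_{x^n}(y_n\mid y_1,\ldots,y_t).$$

Apply convexity, and in the term indexed by $t$ exchange examples $n$ and $t+1$. The chain rule then gives $\bar r_n\le C_n/n$, which is the upper bound.

The sequence $\bar r_n$ is nonincreasing, so $R_m^*\le\sum_{t\le n}\bar r_t+m\bar r_n$ for $m\ge n$. The sum is $O(n^{\alpha/(2+\alpha)})$. Taking $m$ to be a large constant multiple of $n$ gives the lower bound. ∎

The corresponding bounds in [8], which allow more general outcome spaces, differ by a factor $\log n$. Under the assumptions of Theorem 14 there is no logarithm on either side, however close the probabilities come to zero.

## 8 Conclusions

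For finitely many labels and a least favorable marginal, cumulative minimax risk is governed by a count: the number of models that a sample can tell apart one instance at a time. The count gives the order of the risk at every sample size, up to an additive constant, and its exponent gives the constant in front of $\log n$. It also shows that uniform Hellinger entropy determines the risk without a logarithmic gap, although the entropy under a single marginal does not.

Several questions remain. Our constants $A$ are large, and we have not determined their best dependence on $K$ and $\delta$. Theorem 11 shows that a leading coefficient of $1+\delta$ requires an unbounded factor in the sample size, while Theorem 2 shows that a factor of order $\log^2n$ suffices. The smallest such factor is unknown to us. Finally, with an unknown marginal we have found the exact rate only for polynomial entropy, and we have not treated a true distribution outside $\Theta$.
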